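# A Bernstein Inequality for Diminishing Regularization in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUET algorithm handles decentralized bilevel problems without lower-level strong convexity by adding a quadratic regularizer whose weight $\mu$ tends to zero. Its analysis treats the regularized solution map as $O(\mu^{-1})$-Lipschitz and the regularized upper-level objective as $O(\mu^{-3})$-smooth. We determine the true exponents when the unregularized lower level has bounded solutions. For smooth quasi-self-concordant lower levels, which include least squares and softmax regression, the orders are $\mu^{-1/2}$ and $\mu^{-1}$. These bounds are dimension-free, need no spectral gap, and hold even when the limiting solution is discontinuous. For general smooth convex lower levels, the orders are $\mu^{-1}$ and $\mu^{-5/2}$. All four exponents are attained. In the first class, an $\epsilon$-stationary point of the regularized objective costs $O(\mu^{-1}\epsilon^{-2})$ communication rounds and $\tilde O(\mu^{-3/2}\epsilon^{-2})$ oracle calls. The oracle bound is optimal up to a logarithm, and is a factor $1/\mu$ below the known lower bound for quadratic lower levels with unrestricted solutions.

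## 1 Introduction

In decentralized bilevel optimization (DBO), $m$ agents on a connected graph share an upper-level (UL) variable and keep private lower-level (LL) variables:
$$
\min_{x\in\mathbb R^{p_1},\ y_i\in\mathcal S_i(x)}\ \frac1m\sum_{i=1}^m f_i(x,y_i),
\qquad \mathcal S_i(x):=\arg\min_{y\in\mathbb R^{p_2}}g_i(x,y).
$$
We take each $g_i(x,\cdot)$ to be convex, without lower-level strong convexity (LLSC). The DUET algorithm of Qin et al. (2025) works with
$$
\psi^i_\mu(x,y)=\tfrac\mu2\big(\|x\|^2+\|y\|^2\big)+(1-\mu)g_i(x,y),\qquad
y^*_{i,\mu}(x)=\arg\min_y\psi^i_\mu(x,y),
$$
$$
\Phi^i_\mu(x)=f_i\big(x,y^*_{i,\mu}(x)\big),\qquad \Phi_\mu=\frac1m\sum_i\Phi^i_\mu ,
$$
and lets $\mu$ decrease to zero. Its step sizes and rates rest on two estimates: $y^*_{i,\mu}$ is $O(\mu^{-1})$-Lipschitz, and $\nabla\Phi^i_\mu$ is $O(\mu^{-3})$-Lipschitz.

These estimates hold for any $\mu$-strongly convex lower level. They do not use the fact that $\psi^i_\mu$ regularizes a problem that already has solutions. This suggests the following question.

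> *If the unregularized lower level has bounded solutions, how fast does $\Phi_\mu$ really lose smoothness as $\mu\to0$?*

There are two difficulties. (1) The minimum-norm LL solution can jump, so there is no regular limit to perturb from. (2) The LL Hessian can have eigenvalues at every scale between $\mu$ and $1$, and moving $x$ couples these scales. Our contributions are as follows.

- **A Bernstein Inequality for the Solution Map:** For smooth quasi-self-concordant lower levels, the first two derivatives of $y^*_\mu$ are $O(\mu^{-1/2})$ and $O(\mu^{-1})$. As for a band-limited function, a bound on the map controls its derivatives. The smoothness exponent of $\Phi_\mu$ falls from $3$ to $1$.
- **Sharp Exponents for Other Convex Lower Levels:** On a scale $\nu\in[0,1]$ running from Lipschitz Hessians to quasi-self-concordance, the sharp exponent is $3-\nu$ for $\nu<1$. It jumps to $1$ at the endpoint. Every lower level whose Hessian has bounded second derivatives has exponent at most $5/2$.
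- **Faster Rates and a Matching Lower Bound:** With $\mu_t\asymp t^{-p}$ and local inner loops, DUET's convergence metric decays as $\tilde O(1/T^{1-p})$ in the quasi-self-concordant class. For fixed $\mu$, the oracle complexity of this class is $\tilde\Theta(\mu^{-3/2}\epsilon^{-2})$ among zero-respecting methods.

## 2 Related work

We review two lines of work on bilevel optimization and then credit the tools we use.

**1) Bilevel Optimization without LLSC:** Liu et al. (2023) blend a strongly convex UL objective into the lower level with a vanishing weight. Qin et al. (2025), the closest work, use a quadratic regularizer and add gradient tracking. They state the rate $O(1/T^{1-5p-11\tau/4})$, where $\tau$ is a step-size parameter, and replace $5p$ by $3p$ when the multipliers are bounded. Both papers use sensitivity estimates of the type introduced by Ghadimi & Wang (2018). Chen et al. (2024) show that the unregularized objective can be intractable for convex lower levels, and is tractable under a Polyak–Łojasiewicz condition. We impose no such condition. Schechtman (2024) describes limits of gradients of definable families, whereas we study growth rates.

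**2) Dependence on the Condition Number:** For strongly convex lower levels with condition number $\kappa\asymp1/\mu$, Chen et al. (2026) give an upper bound of $\tilde O(\kappa^{7/2}\epsilon^{-2})$ oracle calls. They also prove a lower bound of $\Omega(\kappa^{5/2}\epsilon^{-2})$, which is tight for quadratic lower levels and improves on Ji (2025). Their solution maps are affine and unbounded. We show that bounded solutions save a full factor $\kappa$, even for nonquadratic quasi-self-concordant losses.

**3) Analytic Tools:** Lemma 1 is a matrix form of the inequality of Glaeser (1963), which Nesterov (2021) used for tensor methods. Quasi-self-concordance is due to Bach (2010), and Sun & Tran-Dinh (2019) study related scales of conditions. For a constant Hessian, Theorem 1 reduces to Landau's classical interpolation inequality. Our proof of the general case borrows the ideas of frequency envelopes (Tao, 2001) and hole filling (Widman, 1971). Our lower bound adapts the chain and radial clipping of Carmon et al. (2020), and the nested chains of Ji (2025) and Chen et al. (2026).

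Table 1 summarizes the comparison.

| Lower level | $\mathrm{Lip}(y^*_\mu)$ | $\mathrm{Lip}(\nabla\Phi_\mu)$ | Oracle calls $\times\,\epsilon^2$ | Source |
|---|---|---|---|---|
| Convex, Lipschitz Hessian | $\mu^{-1}$ | $\mu^{-3}$ | $\mu^{-7/2}$ | Ghadimi & Wang (2018); Chen et al. (2026) |
| Jointly quadratic, unrestricted solutions | $\mu^{-1}$ | $\mu^{-2}$ | $\mu^{-5/2}$, optimal | Chen et al. (2026) |
| Convex, $C^2$ Hessian, bounded solutions | $\mu^{-1}$ | $\mu^{-5/2}$ | $\mu^{-3}$ | **This paper** |
| The same, and quasi-self-concordant | $\mu^{-1/2}$ | $\mu^{-1}$ | $\mu^{-3/2}$, optimal | **This paper** |

*Table 1: Orders in $\mu$. Oracle counts are for $\|\nabla\Phi_\mu\|\le\epsilon$ and omit logarithms.*

## 3 The Regularized Problem and a Locally Refined DUET

Throughout, $0<\mu\le1/2$, the constants $L,R\ge1$ are fixed, and $H_i:=\nabla^2_{yy}g_i$. We omit the index $i$ when only one agent is involved.

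**1) Hypergradient and Convergence Metric:** At $y=y^*_{i,\mu}(x)$, put $v^*_{i,\mu}(x)=[\nabla^2_{yy}\psi^i_\mu]^{-1}\nabla_yf_i$. Then $\nabla\Phi^i_\mu=\nabla_xf_i-\nabla^2_{xy}\psi^i_\mu\,v^*_{i,\mu}$. With bars denoting averages over agents, the metric of Qin et al. (2025) is
$$
\Pi_t=\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+\sum_i\Big(\|x_{i,t}-\bar x_t\|^2+\|y_{i,t}-y^*_{i,\mu_t}(x_{i,t})\|^2+\|v_{i,t}-v^*_{i,\mu_t}(x_{i,t})\|^2\Big).
$$

**2) The Order of a Lower Level:** The exponents depend on how quickly small curvature can change with $y$.

**Definition 1.** The function $g$ has *order* $\nu\in[0,1]$, with constant $M$, if
$$
\pm D_yH(x,y)[u]\preceq M\|u\|\,\lambda^{\nu-1}\big(H(x,y)+\lambda I\big)
$$
for all $x$ and $u$, all $\|y\|\le3R$, and all $\lambda\in(0,1]$.

A Lipschitz Hessian gives order $0$. Order $1$ is quasi-self-concordance, that is, $\pm D_yH[u]\preceq M\|u\|H$. Every $g$ that is quadratic in $y$ has order $1$ with $M=0$. Nonnegative combinations of logistic or softmax losses with bounded features also have order $1$. Their weights and features may depend on $x$.

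**3) Consensus Mechanism:** The agents mix with a symmetric doubly stochastic matrix $W$ supported on the graph, with $\|W-\mathbf 1\mathbf 1^\top/m\|<1$.

**4) The Algorithm:** We keep DUET's consensus and tracking steps. We replace its single steps in $y$ and $v$ by local solves, which need no communication. All agents start at the same point $x_1$. In round $t\ge1$, agent $i$ does the following.

- *Step 1 (Local Refinement):* Compute $y_{i,t}$, $v_{i,t}$ and $d_{i,t}=\nabla_xf_i-\nabla^2_{xy}\psi^i_{\mu_t}v_{i,t}$, with derivatives taken at $(x_{i,t},y_{i,t})$. Use accelerated gradient descent to bring them within $1/t$ of $y^*_{i,\mu_t}$, $v^*_{i,\mu_t}$ and $\nabla\Phi^i_{\mu_t}$ at $x_{i,t}$.
- *Step 2 (Tracking):* Set $h_{i,t}=\sum_jW_{ij}h_{j,t-1}+d_{i,t}-d_{i,t-1}$, where $h_{i,0}=d_{i,0}=0$.
- *Step 3 (UL Update):* Set $x_{i,t+1}=\sum_jW_{ij}x_{j,t}-\alpha_th_{i,t}$.

## 4 Theoretical Sensitivity and Convergence Rate Analysis

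Let $\mathcal D=\{(x,y):\|y\|\le4R\}$. The assumptions apply to every agent.

**Assumption 1 (Smoothness of the UL Objectives).** The function $f_i$ is $C^2$ and bounded below. Its first two derivatives have norm at most $L$ on $\mathcal D$.

**Assumption 2 (Convexity and Smoothness of the LL Objectives).** We have $0\preceq H_i\preceq LI$ everywhere. The map $\nabla_yg_i$ is $C^2$, and its first two derivatives have norm at most $L$ on $\mathcal D$.

**Assumption 3 (Bounded Solutions).** For every $x$, the set $\mathcal S_i(x)$ contains a point of norm at most $R$.

**Assumption 4 (Smoothness of the LL Hessian).** The map $H_i$ is $C^2$, with $\|D^2H_i\|\le L$ on $\mathcal D$.

Assumption 3 allows $\mathcal S_i(x)$ to be unbounded and to change dimension with $x$. We now state the main result.

**Theorem 1 (Bernstein Inequality).** *Suppose Assumptions 1–4 hold and $g$ has order $1$. There is a constant $C$, depending only on the product $MR$, such that for all $x$, $\mu$ and unit vectors $e$,*
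$$
\|Dy^*_\mu(x)[e]\|\le CR\sqrt{L/\mu},\qquad \|D^2y^*_\mu(x)[e,e]\|\le CR\,L/\mu .
$$
*Consequently $\|\nabla\Phi_\mu\|=O(\mu^{-1/2})$ and $\|\nabla^2\Phi_\mu\|=O(\mu^{-1})$. If $g$ is quadratic in $y$, then $C$ is absolute.*

**Theorem 2 (Lower Levels of General Order).** *Suppose Assumptions 1–3 hold.*

*(a) If $g$ has order $\nu$, then $\|Dy^*_\mu\|\le L/\mu$ and $\|\nabla^2\Phi_\mu\|=O(\mu^{\nu-3})$.*

*(b) Under Assumption 4, $\|\nabla^2\Phi_\mu\|=O(\mu^{-5/2})$. If also $f$ and $\nabla_yg$ are $C^3$, with third derivatives bounded by $L$ on $\mathcal D$, then $\|\nabla^3\Phi_\mu\|=O(\mu^{-4})$.*

*The constants depend only on $L$ and $M$. Assumption 3 can be dropped if the other hypotheses hold for all $y$.*

Section 5 shows that the exponents for $Dy^*_\mu$ and $\nabla^2\Phi_\mu$ are sharp, in Theorem 1 and for every $\nu<1$. Although the pointwise bound $\mu^{-1/2}$ fails for $\nu<1$, it always holds in mean square.

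**Proposition 3 (Mean-Square Sensitivity).** *Under Assumptions 2 and 3, for every $x$ and unit vector $e$,*
$$
\int_0^1\Big\|\frac{d}{ds}y^*_\mu(x+se)\Big\|^2ds\le\frac{3LR}{\mu}.
$$

We next turn these bounds into rates.

**Theorem 4 (Convergence Analysis).** *Let $\theta=1$ under the hypotheses of Theorem 1. Let $\theta=3-\nu$ under those of Theorem 2(a), and $\theta=5/2$ under Assumptions 1–4. Take $\mu_t=\bar\mu t^{-p}$ with $0\le p<1/\theta$ and $\bar\mu\le1/2$. Take $\alpha_t=\bar\alpha\mu_t^\theta$, with $\bar\alpha$ sufficiently small in terms of $L,M,R$ and the network. Then round $t$ costs each agent $O(\mu_t^{-1/2}\log(t/\mu_t))$ gradients and Hessian-vector products, and*
$$
\min_{t\le T}\Pi_t=O\Big(\frac{\log T}{T^{1-\theta p}}\Big).
$$
*If $p=0$, then $\min_{t\le T}\Pi_t\le C\bar\mu^{-\theta}/T$. Here $C$ depends only on $L,M,R,\bar\alpha$, the network and $\Delta:=\max_i\,(f_i(x_1,0)-\inf f_i)$.*

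**Corollary 5.** *Under the hypotheses of Theorem 1 and for fixed $\mu$, some iterate has $\Pi_t\le\epsilon^2$ within $O(\mu^{-1}\epsilon^{-2})$ rounds and $\tilde O(\mu^{-3/2}\epsilon^{-2})$ oracle calls per agent.*

For the lower bound, a query $(x,y,v)$ returns $\nabla f$, $\nabla g$, $\nabla^2_{xy}g\,v$ and $\nabla^2_{yy}g\,v$. A coordinate is *discovered* once it is nonzero in some answer, with $v$ and $y$ sharing coordinates. A method is *zero-respecting* if its queries and its output are supported on discovered coordinates.

**Theorem 6 (Lower Bound).** *There are absolute constants $L,R,\Delta$ with the following property. For every $\mu\le1/2$ and $0<\epsilon\le\sqrt\mu$, there is a single-agent problem with gap at most $\Delta$ at the origin that satisfies the hypotheses of Theorem 1 with $M=0$. On this problem, any zero-respecting method that finds $\|\nabla\Phi_\mu(x)\|\le\epsilon$ makes $\Omega(\mu^{-3/2}\epsilon^{-2})$ queries, at $\Omega(\mu^{-1}\epsilon^{-2})$ distinct values of $x$.*

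The proofs are in the Appendix. Two remarks explain the ideas.

- A positive semidefinite matrix function cannot change quickly in directions where it is small. This gives the exponent $5/2$.

  **Lemma 1 (Glaeser's Inequality).** *Under Assumptions 2 and 4, $g$ has order $1/2$ with $M=L$.*

- Theorem 1 must also use the solutions at neighboring values of $x$. We split $Dy^*_\mu[e]$ according to the dyadic scales of the Hessian's spectrum, and follow the linearized solution only in the stiff directions. Comparing this point with the true, bounded solution limits the total energy in a long window of softer scales. A pigeonhole argument then bounds the energy at each scale.

**Discussions:** Theorem 2 also applies under LLSC, since a $\mu$-strongly convex lower level equals some $\psi_\mu$ up to a function of $x$. By mollification, Lipschitz continuity of $\nabla^2f$ and $\nabla^3g$ can replace the highest derivative bounds. In that setting, the best bound listed by Chen et al. (2026) is $\tilde O(\kappa^{13/4}\epsilon^{-7/4})$ (Yang et al., 2023). It has the form $\sqrt\kappa\,\ell_1^{1/2}\ell_2^{1/4}\epsilon^{-7/4}$, where $\ell_1=O(\kappa^3)$ and $\ell_2=O(\kappa^5)$ are Lipschitz constants of the hypergradient and its derivative. Under the same assumptions, Theorem 2(b) gives $\ell_1=O(\kappa^{5/2})$ and $\ell_2=O(\kappa^4)$. The same expression is then $\kappa^{11/4}\epsilon^{-7/4}$.

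Our results have four limitations.

- The constant in Theorem 1, as proved, is doubly exponential in $MR$.
- Assumption 3 excludes separable classification data.
- The improvement over DUET from $5p$ to $3p$ comes from the inner loops. Only the further improvement, to $5p/2$ or $p$, comes from the new exponents.
- The rates concern the metric $\Pi_t$ of the regularized problem. We make no claim about KKT points of the unregularized one.

## 5 Examples

We verify sharpness analytically. All examples are scalar, and their derivative bounds hold globally. Write $\tilde\mu=\mu/(1-\mu)$, so that $y^*_\mu$ solves $\nabla_yg+\tilde\mu y=0$.

**1) A Discontinuous Limit:** Let $f=\sin y$ and $g=\sin^2(x)\log\cosh(y-1)$. Assumptions 1–4 hold, and $g$ has order $1$ with $M=2$. The minimum-norm solution is $0$ at $x=0$ and is $1$ nearby.

The function $\Phi_\mu$ is even, and $y^*_\mu(0)=\Phi_\mu(0)=0$. When $\sin^2x=\tilde\mu$, the value $y^*_\mu(x)$ is the root in $(0,1)$ of $\tanh(1-y)=y$, which does not depend on $\mu$. Hence $\mathrm{Lip}(y^*_\mu)=\Omega(\mu^{-1/2})$ and $\mathrm{Lip}(\Phi_\mu')=\Omega(\mu^{-1})$.

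**2) Orders below One:** Fix $\nu\in(0,1)$ and put $r=1/(1-\nu)$. Let $f=\sin y$ and $g=G(y)-y\sin x$, where $G'(0)=0$ and $G''(y)=|y|^r/(1+|y|^r)$. Since $G'$ is an increasing bijection of $\mathbb R$, Assumption 3 holds. Since $|G'''|\le r(G'')^\nu$, the order is $\nu$. We have
$$
\Phi_\mu'(x)=\frac{\cos y\,\cos x}{G''(y)+\tilde\mu},\qquad y=y^*_\mu(x).
$$
At $x=0$, both $\Phi'_\mu$ and $Dy^*_\mu$ equal $1/\tilde\mu$. For small $\mu$, the solution reaches $\tilde\mu^{1/r}$ at some $x=O(\mu^{1+1/r})$, and there $\Phi_\mu'\le2/(3\tilde\mu)$. Hence $\mathrm{Lip}(\Phi_\mu')=\Omega(\mu^{\nu-3})$.

For $r=2$ the data are analytic and satisfy Assumption 4, so more smoothness cannot improve the exponent $5/2$. Letting $\nu\to0$ shows that no exponent below $3$ is valid under DUET's assumptions.

**3) No Solutions:** Let $f=\cos y$ and $g=-y\sin x$. Every hypothesis of Theorem 1 holds except Assumption 3, and $\Phi_\mu''(0)=-\tilde\mu^{-2}$. The jump at $\nu=1$ therefore depends on that assumption.

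## 6 Conclusion

We determined how fast DUET's regularized objective loses smoothness. The exponent is $3$ for Lipschitz LL Hessians and $5/2$ for smoother convex lower levels. It is $1$ for smooth quasi-self-concordant lower levels with bounded solutions. In the last class, the solution map varies on the length scale $\sqrt\mu$, and the oracle complexity is $\tilde\Theta(\mu^{-3/2}\epsilon^{-2})$.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis. *COLT*, 2024.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
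- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
- R. Liu, Y. Liu, W. Yao, S. Zeng, J. Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. *ICML*, 2023.
- Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.
- Z. Qin, Z. Liu, S. Lu, Y. Liang, J. Liu. DUET: Decentralized bilevel optimization without lower-level strong convexity. *ICLR*, 2025.
- S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
- T. Sun, Q. Tran-Dinh. Generalized self-concordant functions: A recipe for Newton-type methods. *Math. Program.*, 2019.
- T. Tao. Global regularity of wave maps I. *Int. Math. Res. Not.*, 2001.
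- K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.
- H. Yang, L. Luo, C. J. Li, M. I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.

## Appendix A. Notation

Under Assumption 3 we have $\|y^*_\mu(x)\|\le R$. To see this, compare $\psi_\mu$ at $y^*_\mu(x)$ and at a point of $\mathcal S(x)$ of norm at most $R$.

Fix $\mu$, $x$ and a unit vector $e$, and define
$$
c(s,z)=\nabla_y\psi_\mu\big(x+se,\ y^*_\mu(x)+z\big),\qquad A(s,z)=\partial_zc(s,z).
$$
Let $z(s)$ be the zero of $c(s,\cdot)$. It is $C^2$ by the implicit function theorem. Put
$$
A=A(0,0),\qquad B=\partial_sA(0,0),\qquad w=-\partial_sc(0,0),\qquad \xi=z'(0).
$$
Differentiating $c(s,z(s))=0$ at $s=0$ gives
$$
A\xi=w,\qquad Az''=-\partial_zA[\xi]\xi-2B\xi-\partial_s^2c. \tag{1}
$$
The chain rule gives
$$
|\nabla^2\Phi_\mu(x)[e,e]|\le L\big(1+\|Dy^*_\mu[e]\|^2+\|D^2y^*_\mu[e,e]\|\big). \tag{2}
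$$
For $\lambda\ge0$, let $\|u\|_\lambda=\|(A+\lambda I)^{1/2}u\|$ and $\|u\|^*_\lambda=\|(A+\lambda I)^{-1/2}u\|$. For a symmetric matrix $S$,
$$
\pm S\preceq\gamma(A+\lambda I)\quad\Longrightarrow\quad\|Su\|^*_\lambda\le\gamma\|u\|_\lambda . \tag{3}
$$

## Appendix B. Proof of Main results

Step 1 proves Theorem 2 and Proposition 3. Steps 2–5 prove Theorem 1. Steps 6 and 7 prove Theorems 4 and 6.

**Step 1: Lower levels of general order.**

Since $A\succeq\mu I$ and $\|w\|\le L$, we have $\|\xi\|_0\le L\mu^{-1/2}$ and $\|\xi\|\le L/\mu$. Definition 1 with $\lambda=\mu$ gives $\pm\partial_zA[u]\preceq M\mu^{\nu-1}\|u\|A$. By (1) and (3),
$$
\|z''\|_0\le M\mu^{\nu-1}\|\xi\|\,\|\xi\|_0+L\mu^{-1/2}\big(2\|\xi\|+1\big)=O(\mu^{\nu-5/2}).
$$
Thus $\|z''\|=O(\mu^{\nu-3})$, and (2) proves part (a). Lemma 1 then gives the first claim of part (b), together with $\|z''\|_0=O(\mu^{-2})$.

A third differentiation gives
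$$
Az'''=-D^3c[(1,\xi)^{\otimes3}]-3Bz''-3\,\partial_zA[\xi]z''.
$$
In the norm $\|\cdot\|^*_0$, the three terms are $O(\mu^{-7/2})$, $O(\mu^{-3})$ and $O(\mu^{-7/2})$. Hence $\|z'''\|=O(\mu^{-4})$. The other chain-rule terms of $\nabla^3\Phi_\mu[e,e,e]$ are $O(\mu^{-3})$ and $O(\mu^{-7/2})$. This proves Theorem 2.

For Proposition 3, put $y(s)=y^*_\mu(x+se)$ and
$$
\Xi(s,y)=\partial_s\big[g(x+se,y)-g(x+se,0)\big]=\int_0^1\partial_s\nabla_yg(x+se,\vartheta y)\cdot y\,d\vartheta .
$$
For $\|y\|\le R$, both $|\Xi|$ and $|\partial_s\Xi|$ are at most $LR$. Since $\nabla^2_{yy}\psi_\mu\,y'=-(1-\mu)\nabla_y\Xi$,
$$
\mu\|y'\|^2\le(1-\mu)\Big(\partial_s\Xi-\frac d{ds}\Xi(s,y(s))\Big).
$$
Integrating over $[0,1]$ proves the proposition. ∎

**Step 2: Normalizing and comparing Hessians.**

Assume the hypotheses of Theorem 1. In Steps 2–5, replace $c(s,z)$ by $c(s,Rz)/(LR)$, and redefine $A,B,w,z,\xi$ and the norms accordingly. Identities (1) and (3) still hold. For all $s$ and all $\|z\|\le2$,
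$$
\tfrac\mu LI\preceq A(s,z)\preceq I,\qquad \|z(s)\|\le2,\qquad \|\partial_s^2c(s,0)\|\le1,\qquad\|\partial_s^2A(s,0)\|\le1,
$$
$$
\pm\partial_zA(s,z)[u]\preceq MR\,\|u\|\,A(s,z). \tag{4}
$$
In these steps, $C$ denotes constants depending only on $MR$.

Taylor's formula gives $0\preceq A(\pm s,0)\preceq A\pm sB+\frac{s^2}2I$. Taking $s=\sqrt\lambda$ and using (3),
$$
\|Bu\|^*_\lambda\le\lambda^{-1/2}\|u\|_\lambda\qquad(\lambda>0). \tag{5}
$$
Adding the two Taylor inequalities gives $A(s,0)\preceq2A+s^2I$. Expanding around $s$ instead gives $A\preceq2A(s,0)+s^2I$. By (4) and Grönwall's inequality, $A(s,z)$ and $A(s,0)$ are comparable within a factor $\exp(2MR)$. Therefore
$$
C^{-1}(A+\lambda I)\preceq A(s,z)+\lambda I\preceq C(A+\lambda I)\qquad(s^2\le\lambda,\ \|z\|\le2). \tag{6}
$$

**Step 3: Splitting into spectral scales.**

For $j\in\mathbb Z$, let $P_j$ be the spectral projection of $A$ onto $(4^{j-1},4^j]$. It vanishes unless $\mu/L\le4^j\le1$. Write $P_{\le n}=\sum_{j\le n}P_j$, $\xi_j=P_j\xi$, $\xi_{>n}=P_{>n}\xi$, and so on. Define
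$$
a_j=2^j\|\xi_j\|,\qquad b_j=\|P_{\le j}B\xi_{>j}\|.
$$
Both sequences have finite support. We will show that they are bounded by $C$. We need two estimates.

The first is
$$
\|P_{>n}B\xi_{>n}\|^*_0\le C\sum_{j>n}2^{-j}(a_j+b_j). \tag{7}
$$
To prove it, write
$$
P_{>n}B\xi_{>n}=\sum_{j>n}P_jB\xi_{>j}+\sum_{j>n}P_{\ge j}B\xi_j .
$$
In the first sum, $\|P_jB\xi_{>j}\|^*_0\le2^{1-j}b_j$. In the second, (5) gives
$$
\|P_{\ge j}B\xi_j\|^*_0\le\sqrt5\,\|B\xi_j\|^*_{4^j}\le\sqrt{10}\,2^{-j}a_j .
$$

The second estimate holds for $s^2\le\lambda\le4^n$ and $\|z\|\le2$:
$$
\|\partial_zA(s,z)[\xi_{>n}]\xi_{>n}\|^*_\lambda\le C\sum_{j\ge l>n}2^{-j}a_ja_l. \tag{8}
$$
Indeed, $\partial_zA[\xi_j]\xi_l$ is symmetric in $j$ and $l$, so we may place the larger index in the bracket. By (3), (4) and (6), its dual norm is at most $C\|\xi_j\|\,\|\xi_l\|_\lambda\le C2^{-j}a_ja_l$.

**Step 4: Bounding the energy in a window of scales.**

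Call $E\ge1$ an *envelope at $n$* if $\max\{a_j^2,b_j\}\le E\,2^{|j-n|/2}$ for all $j$.

**Lemma 2.** *There is an integer $C_0\ge1$, depending only on $MR$, with the following property. If $E$ is an envelope at $n$, $k\le n$, and $4^{n-k}\le E$, then*
$$
\sum_{j=k}^na_j^2\le C_0E,\qquad b_k\le C_0\big(2^{k-n}E+\sqrt E\big).
$$

*Proof.* Put $\lambda=4^n/E$, so that $\lambda\le4^k$. Let $s$ be either of $\pm\sqrt\lambda$, and take the test point $Y=s\,\xi_{>n}$. The envelope bound gives $\|Y\|\le\sum_{l\ge1}2^{-3l/4}<2$.

Expand $c(s,Y)$ first in $z$ and then in $s$:
$$
c(s,Y)=c(s,0)+A(s,0)Y+\mathcal N=-sw+AY+sBY+\mathcal N+\mathcal R .
$$
Here $\mathcal N=\int_0^1(1-\vartheta)\,\partial_zA(s,\vartheta Y)[Y]Y\,d\vartheta$ and $\|\mathcal R\|\le2s^2$. Since $AY=sP_{>n}w$, we can write $c(s,Y)=r_1+r_2$, where
$$
r_1=-sP_{\le n}w+s^2P_{\le n}B\xi_{>n},\qquad r_2=s^2P_{>n}B\xi_{>n}+\mathcal N+\mathcal R .
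$$
We bound $r_1$ in the Euclidean norm and $r_2$ in the dual norm. The envelope bound, (7) and (8) give
$$
\|r_1\|\le|s|\sum_{j\le n}2^ja_j+s^2b_n\le C4^n,
$$
$$
\|r_2\|^*_\lambda\le Cs^2E\sum_{j>n}(j-n)\,2^{-j}\,2^{(j-n)/2}+2|s|\le C2^n .
$$

Now we use the bounded solution $z(s)$. Put $d=Y-z(s)$, so that $\|d\|\le4$. Then $c(s,Y)=\bar Ad$, where $\bar A$ is the average of $A(s,\cdot)$ over the segment from $z(s)$ to $Y$. By (6),
$$
\|d\|_\lambda^2\le C\big(d^\top(r_1+r_2)+\lambda\|d\|^2\big)\le C\big(4^n+2^n\|d\|_\lambda\big).
$$
Hence $\|d\|_\lambda\le C2^n$. By (3) and (6), $\|\bar Ad\|^*_\lambda\le C2^n$, and so $\|r_1\|^*_\lambda\le C2^n$.

This holds for both signs of $s$. Taking the odd and even parts of $r_1$ gives
$$
\|P_{\le n}w\|^*_\lambda\le C\sqrt E,\qquad \|P_{\le n}B\xi_{>n}\|^*_\lambda\le C2^{-n}E. \tag{9}
$$
For $j\ge k$ we have $\lambda\le4^j$, and hence $(\|P_jw\|^*_\lambda)^2\ge a_j^2/32$. The first claim follows from (9) and orthogonality.

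For the second claim, write $\xi_{>k}=\xi_{>n}+u$ with $u=\sum_{k<j\le n}\xi_j$. Every vector $\zeta$ satisfies $\|P_{\le k}\zeta\|\le2^{k+1}\|\zeta\|^*_{4^k}\le2^{k+1}\|\zeta\|^*_\lambda$. Thus (9) and (5) give
$$
b_k\le C2^{k-n}E+2\|u\|_{4^k}.
$$
Finally, $\|u\|_{4^k}^2\le2\sum_{k<j\le n}a_j^2\le CE$ by the first claim. ∎

**Step 5: Proof of Theorem 1.**

Let $K=\max_j\max\{a_j^2,b_j\}$. Choose an integer $q$ with $2^{q/2}\ge2C_0$, and put $J=(2C_0^2+1)(2q+1)$. We claim that
$$
K\le\max\{36C_0^4,\ 2C_04^J\}.
$$
Suppose not, and put $E'=K/(2C_0)$. Note that $K$ is an envelope at every $n$.

For any $k$, apply Lemma 2 with $E=K$ and $n=k+\lfloor\log_4K\rfloor$. This gives $b_k\le3C_0\sqrt K<E'$. Consequently $K=a_k^2$ for some $k$, which we now fix.

Apply Lemma 2 again, with $E=K$ and $n=k+J$. This gives $\sum_{j=k}^{k+J}a_j^2\le C_0K$. At most $2C_0^2$ of these indices therefore have $a_j^2>E'$. By the choice of $J$, some block of $2q+1$ consecutive indices in $[k,k+J]$ contains none of them. Let $n$ be the midpoint of that block.

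Then $E'$ is an envelope at $n$. Inside the block, $a_j^2\le E'$. Outside it, $a_j^2\le K\le E'2^{|j-n|/2}$. Also $b_j<E'$ for all $j$. Since $4^{n-k}\le4^J\le E'$, a third application of Lemma 2 gives
$$
K=a_k^2\le C_0E'=K/2 .
$$
This contradiction proves the claim, so $a_j,b_j\le C$.

Summing over the scales with $4^j\ge\mu/L$ gives
$$
\|\xi\|\le\sum_j2^{-j}a_j\le C\sqrt{L/\mu}.
$$
Next use (7) and (8) with $s=\lambda=0$, $z=0$, and $n$ below all occupied scales. They bound $\|B\xi\|^*_0$ and $\|\partial_zA[\xi]\xi\|^*_0$ by $C\sqrt{L/\mu}$. The same bound holds for $\|\partial_s^2c\|^*_0$. By (1),
$$
\|z''\|\le\sqrt{L/\mu}\,\|Az''\|^*_0\le CL/\mu .
$$
Undoing the normalization multiplies both derivatives by $R$. The bounds on $\Phi_\mu$ follow from the chain rule and (2). ∎

**Step 6: Proof of Theorem 4.**

This is a standard gradient-tracking argument. Here $C$ depends on $L,M,R$ and the network, but not on $\bar\mu$ or on $\bar\alpha\le1$.

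*Local cost.* Minimize $\psi^i_{\mu_t}(x_{i,t},\cdot)$ to distance $\delta\le1$. Then solve the linear system for $v$ at the computed point to distance $\delta$. All three errors in Step 1 of the algorithm are at most $C\delta/\mu_t^2$, so $\delta=\mu_t^2/(Ct)$ suffices. Both subproblems have condition number at most $L/\mu_t$, which gives the stated cost.

*Drift.* Put $\ell_t=\mu_t^{-\theta}$ and $\varepsilon_t=p/t+1/t^2$. Each $\nabla\Phi^i_{\mu_t}$ is $C\ell_t$-Lipschitz, and $\ell_t\le\ell_{t+1}\le2\ell_t$. Differentiating the optimality condition in $\mu$ gives $\nabla^2_{yy}\psi_\mu\,\partial_\mu y^*_\mu=-y^*_\mu/(1-\mu)$. Hence
$$
\sup_x|\Phi^i_{\mu_{t+1}}-\Phi^i_{\mu_t}|\le2LRp/t .
$$
A function bounded by $\delta$ with an $\ell$-Lipschitz gradient has squared gradient norm at most $4\ell\delta$, as one gradient step shows. Therefore
$$
\|d_{i,t+1}-d_{i,t}\|^2\le C\ell_t^2\|x_{i,t+1}-x_{i,t}\|^2+C\ell_t\varepsilon_t .
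$$

*Descent.* We have $\bar h_t=\bar d_t$ and $\bar x_{t+1}=\bar x_t-\alpha_t\bar d_t$. Define
$$
X_t=\ell_t\sum_i\|x_{i,t}-\bar x_t\|^2,\qquad U_t=\ell_t^{-1}\sum_i\|h_{i,t}-\bar h_t\|^2,\qquad G_t=\alpha_t\|\bar d_t\|^2 .
$$
The UL update gives $\ell_t\sum_i\|x_{i,t+1}-x_{i,t}\|^2\le C(X_t+\bar\alpha^2U_t+\bar\alpha G_t)$. For small $\bar\alpha$, smoothness, the contraction of $W$ and Young's inequality give
$$
\begin{aligned}
\Phi_{\mu_{t+1}}(\bar x_{t+1})&\le\Phi_{\mu_t}(\bar x_t)-\tfrac{\alpha_t}2\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2-\tfrac14G_t+C\bar\alpha X_t+C\varepsilon_t,\\
X_{t+1}&\le\sigma X_t+C\bar\alpha^2U_t,\\
U_{t+1}&\le\sigma U_t+C\big(X_t+\bar\alpha^2U_t+\bar\alpha G_t+\varepsilon_t\big).
\end{aligned}
$$
Here $\sigma<1$ depends only on $W$. The inequalities hold from a time $t_0$ after which $\ell_{t+1}/\ell_t$ is close enough to $1$. If $p=0$, then $t_0=1$.

Let $V_t=\Phi_{\mu_t}(\bar x_t)-\frac1m\sum_i\inf f_i+X_t+\bar\alpha U_t$, which is nonnegative. For small $\bar\alpha$,
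$$
V_{t+1}\le V_t-\tfrac{\alpha_t}2\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2-\tfrac{1-\sigma}2X_t+C\varepsilon_t .
$$
Since $\Pi_t\le\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+X_t+2m/t^2$, summation gives
$$
\sum_{t=t_0}^T\alpha_t\Pi_t\le C\,(V_{t_0}+1+p\log T).
$$
Dividing by $\sum_t\alpha_t\asymp T^{1-\theta p}$ proves the first rate.

For $p=0$, note that $\Phi^i_{\bar\mu}(x_1)-\inf f_i\le\Delta+LR$. Smoothness then gives $\|\nabla\Phi^i_{\bar\mu}(x_1)\|^2\le C\ell_1(1+\Delta)$. Since $X_1=0$, we get $V_1\le C(1+\Delta)$. This proves the second rate and Corollary 5. ∎

**Step 7: Proof of Theorem 6.**

*The lower level.* Put $n=\lfloor\mu^{-1/2}\rfloor$ and $N=\lfloor1/(2\mu\epsilon^2)\rfloor\ge2$. Let $\mathsf L$ be the Laplacian of the path on $3n$ vertices. Let $e_-$ and $e_+$ be the indicators of its first and last $n$ vertices, scaled to unit length.

Fix a smooth nondecreasing function $\varrho$ with $\varrho(r)=r$ for $r\le200$ that is constant for $r\ge201$. For $x\in\mathbb R^N$, put $\rho(x)=\varrho(\|x\|/\sqrt\mu)\,x/\|x\|$, with $\rho(0)=0$. The LL variables are $y^{(j)}\in\mathbb R^{3n}$ and $q_j\in\mathbb R$, and
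$$
g=\sum_{j=1}^N\Big[\tfrac12y^{(j)\top}(\mathsf L+\mu I)y^{(j)}+\tfrac\mu2q_j^2-\mu\rho_j(x)\big(e_+^\top y^{(j)}+q_j\big)\Big].
$$
The LL Hessian is constant, and the LL solution has norm at most $\sqrt2\|\rho(x)\|$. The first two derivatives of $\mu\rho$ are bounded by absolute constants. Thus Assumptions 2–4 hold with $M=0$.

The regularized solution satisfies $q_j=\gamma_1\rho_j$ and $e_-^\top y^{(j)}=\gamma_2\rho_j$, where
$$
\gamma_1=\mu/\mu',\qquad \gamma_2=\mu\,e_-^\top(\mathsf L+\mu'I)^{-1}e_+,\qquad \mu'=\mu+\tilde\mu\le3\mu .
$$
We have $\gamma_1\ge1/3$, and Lemma 4 bounds $\gamma_2$ below by an absolute constant.

*The upper level.* Take $\chi$ and $F_N$ from Lemma 3. Fix a smooth nondecreasing function $\omega$ that vanishes on $[0,120]$ and has slope $2$ on $[200,\infty)$. With the constant $q_0:=\gamma_1/\sqrt N$, define
$$
f=\frac1N\sum_{j=1}^N\chi\Big(\frac{\sqrt N\,q_{j-1}}{\gamma_1},\frac{\sqrt N\,e_-^\top y^{(j)}}{\gamma_2}\Big)+\frac1{10\gamma_1^2}\sum_{j=1}^Nq_j^2+\epsilon\sqrt\mu\;\omega\Big(\frac{\|x\|}{\sqrt\mu}\Big).
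$$
Since $\epsilon\le\sqrt\mu$, Assumption 1 and the gap bound hold with absolute constants. Moreover,
$$
\Phi_\mu(x)=\tfrac1NF_N\big(\sqrt N\rho(x)\big)+\tfrac1{10}\|\rho(x)\|^2+\epsilon\sqrt\mu\,\omega(r),\qquad r=\|x\|/\sqrt\mu .
$$

*The gradient is large when $x_N=0$.* If $r\le120$, the coordinate supplied by Lemma 3 gives $\|\nabla\Phi_\mu\|\ge\frac45(\mu N)^{-1/2}>\epsilon$. If $r\ge120$, the radial derivative of $\Phi_\mu$ is at least
$$
\mu^{-1/2}\varrho'(r)\big(\varrho(r)/5-23\big)+\epsilon\,\omega'(r).
$$
Both terms are nonnegative. The first exceeds $\epsilon$ for $r\le200$, and the second does for $r\ge200$.

*Counting queries.* The Jacobian of $\rho$ has the form $aI+bxx^\top$. The formulas for $f$ and $g$ therefore imply the following rules.

- The coordinate $q_j$ can be discovered only by a query with $x_j\ne0$.
- The coordinate $x_j$ can be discovered only after $q_j$ or one of the last $n$ coordinates of $y^{(j)}$.
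- A coordinate of $y^{(j)}$ can be discovered only after a neighbor on the path, with two exceptions. The first $n$ can be discovered when $q_{j-1}\ne0$, and the last $n$ when $x_j\ne0$.

Thus nothing in block $j\ge2$ is discovered before $q_{j-1}$. In every block, the $n$ middle coordinates must be discovered one query at a time before $x_j$ is. Discovering $x_N$ therefore takes at least $nN$ queries. The query that discovers $q_j$ has $x_j\ne0$ and $x_l=0$ for all $l>j$. So at least $N-1$ distinct values of $x$ are used. ∎

## Appendix C. Supporting Lemmas

*Proof of Lemma 1.* Let $\|u\|=1$, $\|y\|\le3R$ and $s=\sqrt\lambda\le1$. Convexity and Taylor's formula give
$$
0\preceq H(x,y\mp su)\preceq H(x,y)\mp sD_yH(x,y)[u]+\tfrac L2s^2I .
$$
Rearranging and using $L\ge1$ gives $\pm D_yH[u]\preceq L\lambda^{-1/2}(H+\lambda I)$. ∎

**Lemma 3 (Carmon et al., 2020, Lemmas 1–3).** *There is a smooth bounded function $\chi(a,b)$, with bounded derivatives, that vanishes for $|a|\le1/2$ and has the following properties. Let $F_N(z)=\sum_{j=1}^N\chi(z_{j-1},z_j)$, with $z_0=1$. Then $\|\nabla F_N\|\le23\sqrt N$. If $z_N=0$, there is an index $j$ with $|z_j|<1$ and $|\partial_jF_N(z)|>1$.*

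**Lemma 4.** *If $0<\mu'\le3/n^2$, then $\mu'\,e_-^\top(\mathsf L+\mu'I)^{-1}e_+\ge\exp(-27)/3$.*

*Proof.* The vector $u=(\mathsf L+\mu'I)^{-1}e_+$ is nonnegative by the discrete maximum principle. Summing the first $k$ equations of the linear system gives
$$
u_{k+1}-u_k\le\mu'\sum_{l\le k}u_l\qquad(k<3n),
$$
with equality for $k\le2n$. Hence $u_1\le\dots\le u_n$, and
$$
\max_lu_l\le(1+9/n)^{3n}u_1\le\exp(27)\,u_1 .
$$
Summing all the equations gives $\mu'\sum_lu_l=\sqrt n$. Therefore $\mu'e_-^\top u\ge\mu'\sqrt n\,u_1\ge\exp(-27)/3$. ∎
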